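\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Local Exponential Rate of a Class of Mechanical Systems, up to Absolute Constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute factor, the best local exponential rate of a port-Hamiltonian mechanical system with prescribed energy. Let $\omega_1\le\dots\le\omega_n$ be the natural frequencies at a nondegenerate minimum of the energy, and let $\Lambda=\min_k\omega_k\cot\frac{k\pi}{4n}$. No choice of gyroscopic forces and positive semi-definite damping gives a rate above $\Lambda$, and some constant choice gives $\Lambda/16$. This holds for every $n$ and every list of frequencies. Next, we consider a fully actuated plant without natural damping under PID passivity-based control, with fixed integral gain and free proportional and derivative gain matrices. Its best rate lies between $0.31\Lambda$ and $\Lambda$, and we find the best constants for each $n$. We also estimate from both sides the loss caused by a bound on the overshoot of the linearization or on the derivative gain. For underactuated plants, we obtain upper bounds that hold for all gains.
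\end{abstract}

\section{Introduction}
Passivity-based control (PBC) stabilizes a mechanical system by shaping its energy and injecting damping, so that the closed loop is again a port-Hamiltonian (pH) system \cite{vdS,ORBD}. Stability then holds for a wide range of gains, and the designer has to choose among them on grounds of performance. Chan-Zheng, Borja, Monshizadeh and Scherpen \cite{CBMS} asked how the rate of convergence depends on the energy and the damping. They approached the question with a strict Lyapunov function and drew tuning guidelines for PID-PBC from it. Further rules are given in \cite{CBS1,CBS2}, and estimates for linear second-order systems in \cite{Ves,JTTV}. Such results bound the rate of a given design. They do not say how much faster the best design is.

For linear systems, this is the optimal damping problem. Critical damping of every mode gives the rate $\omega_1$, the lowest natural frequency, and it minimizes the average total energy \cite{CNRV}. However, damping that couples the modes can give a higher rate \cite{Cox,FL}. Freitas and Lancaster \cite{FL} identified the geometric mean of the frequencies as an upper limit, and studied its attainment by damping matrices that need not be dissipative. Two degrees of freedom are examined in \cite{AGZ}, and Castro and Cox \cite{CC} showed that viscous damping can make a string decay arbitrarily fast. We are not aware of a result that gives even the order of magnitude of the best \emph{passive} rate for arbitrary frequencies.

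In this paper, we show that this order is $n\min_k\omega_k/k$, provided that the designer may use either gyroscopic forces or added inertia. This quantity can be $n$ times larger than $\omega_1$, and arbitrarily smaller than the geometric mean.

Our \textit{main contributions} are the following.
\begin{itemize}
\item[(i)] For the pH systems of \cite{CBMS} with a fixed Hamiltonian, a formula for the optimal local rate that is correct within a factor of $16$ (Theorem~\ref{th:main}). We extend it, with larger constants, to a prescribed overshoot of the linearization (Corollary~\ref{cor:over}).
\item[(ii)] A proof that PID-PBC with symmetric matrix gains attains the same formula within a sharp factor below $3.22$, for fully actuated plants without natural damping and with fixed integral gain (Theorem~\ref{th:pid}).
\item[(iii)] A dimension-free obstruction for designs without gyroscopic forces (Theorem~\ref{th:gap}). It shows how much derivative action a given rate requires, and it limits the rate of every underactuated plant under PID-PBC.
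\end{itemize}

The upper bounds are quantitative relatives of the classical theories of dissipative Volterra operators \cite{GK} and damped operator pencils \cite{KL}. The factorization of pencils that we use also goes back to \cite{KL}. The constant $\cot\frac{\pi}{4n}$ appears in an inequality of Davies and Simon \cite{DS}, see Remark~\ref{rem:DS}. The sharp lower bound uses the comb polynomials of Marchenko and Ostrovskii, as presented in \cite{EY}.

Section II treats the pH class, and Section III treats PID-PBC. Section IV turns the analysis into a tuning procedure. Examples and conclusions follow in Sections V and VI.

\textbf{Notation}: $I$ is the identity, $Z^*$ is the conjugate transpose, and $Z_{sym}:=\frac12(Z+Z^\top)$. Inequalities between symmetric matrices refer to quadratic forms. Norms are Euclidean or spectral, and $\norm{x}_P^2:=x^*Px$. For $M,K>0$, the \emph{frequencies} of $(M,K)$ are the square roots of the eigenvalues of $M^{-1}K$, in nondecreasing order. The entry after the last one in a list of frequencies is $+\infty$. The matrix $N$ has ones on the superdiagonal and zeros elsewhere, and
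\[
X_0:=I-N,\qquad \tau_k:=\tan\frac{(2k-1)\pi}{4n},\quad k=1,\dots,n.
\]
All functions defining a system are smooth.

\section{The optimal rate of a class of pH systems}
Following \cite{CBMS}, we study the systems
\begin{equation}\label{ph}
\begin{bmatrix}\dot q\\ \dot p\end{bmatrix}
=\begin{bmatrix}0&A(q)\\-A^\top(q)&J(q,p)-D(q,p)\end{bmatrix}\nabla H,
\qquad H=\tfrac12p^\top p+U(q),
\end{equation}
with state $x=(q,p)\in\rea^{2n}$, under two hypotheses.

\begin{assumption}\label{as1}
$\nabla U(0)=0$ and $\nabla^2U(0)>0$.
\end{assumption}
\begin{assumption}\label{as2}
$A$ is invertible, $J=-J^\top$, and $D=D^\top\ge0$.
\end{assumption}

In the variable $\xi=A^{-1}(0)q$, the linearization at the origin is
\begin{equation}\label{lin}
\ddot\xi+F\dot\xi+K\xi=0,\qquad K:=A^\top(0)\nabla^2U(0)A(0),\quad F:=D(0,0)-J(0,0).
\end{equation}
Let $\omega_1\le\dots\le\omega_n$ be the frequencies of $(I,K)$. They do not depend on $J$ or $D$. With $L(s):=s^2I+sF+K$, the \emph{rate} of \eqref{ph} is
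\[
\alpha:=-\max\{\re s:\det L(s)=0\}.
\]
If $\alpha>0$, it is the supremum of the numbers $a$ for which an estimate $\norm{x(t)}\le Ce^{-at}\norm{x(0)}$ holds near the origin. Suppose also that $D>0$ everywhere and that $U$ is radially unbounded with no other critical point. Then LaSalle's principle \cite{Kh} extends each such estimate to every bounded set of initial states, with $C$ depending on the set.

The roots of $\det L$ have product $\det K$, which gives the bound of \cite{FL},
\begin{equation}\label{gm}
\alpha\le(\omega_1\cdots\omega_n)^{1/n}.
\end{equation}
Define
\[
\Lambda:=\min_{1\le k\le n}\omega_k\cot\frac{k\pi}{4n},\qquad
\Lambda^\circ:=n\min_{1\le k\le n}\frac{\omega_k}{k}.
\]
Since $t\le\tan t\le4t/\pi$ on $[0,\pi/4]$, we have $\Lambda^\circ\le\Lambda\le\frac4\pi\Lambda^\circ$. Our main result is the following.

\begin{theorem}\label{th:main}
Fix $A$ and $U$ in \eqref{ph}, and let Assumptions \ref{as1} and \ref{as2} hold.
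\begin{itemize}
\item[(i)] Every choice of $J$ and $D$ satisfies $\alpha\le\Lambda$.
\item[(ii)] There are constant matrices $J=-J^\top$ and $D>0$ for which $\alpha\ge\Lambda/16$.
\end{itemize}
\end{theorem}

\begin{proof}
An orthogonal change of $\xi$ replaces $K$ by any symmetric matrix with the same eigenvalues. A change of time scale multiplies $\alpha$ and all $\omega_k$ by a common factor. We use both freely.

To prove (i), take $K=\diag(\omega_j^2)$. We may assume that $\alpha>0$ and, by continuity of the roots, that $F_{sym}>0$. Call a complex matrix $Z$ \emph{accretive} if $Z+Z^*>0$. Its eigenvalues then lie in the open right half-plane. Let $\phi(Z)$ be the sum of their principal arguments. This is a continuous branch of $\arg\det Z$ on the convex set of accretive matrices, and it vanishes on the real ones. Inverses, principal blocks and Schur complements of accretive matrices are accretive. By continuity, $\phi(Z)=\phi(Z_{11})+\phi(Z_{22}-Z_{21}Z_{11}^{-1}Z_{12})$.

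Fix $k$, let $Z:=L(i\omega_k)/(i\omega_k)$, and let $Z_{11}$ be its leading $k\times k$ block. Then $Z_{11}=F_{11}+i\Delta$, where $\Delta:=\diag(\omega_k-\omega_j^2/\omega_k)_{j\le k}\ge0$. Moreover,
\[
\frac{d}{dt}\phi(F_{11}+it\Delta)=\re\tr\big[(F_{11}+it\Delta)^{-1}\Delta\big]\ge0 .
\]
Hence $\phi(Z_{11})\ge0$ and $\phi(Z)\ge-(n-k)\pi/2$.

Let $s_1,\dots,s_{2n}$ be the roots of $\det L$. For $s=\omega_ke^{i\theta}$ with $0\le\theta\le\pi/2$, the matrix $L(s)/s$ is accretive and
\[
\phi(L(s)/s)=\sum_j\arg(s-s_j)-n\theta,
\]
because both sides are continuous arguments of the determinant that vanish at $\theta=0$. Thus $\sum_j\arg(i\omega_k-s_j)\ge k\pi/2$. For a root $s_j=-a+ib$ we have $a\ge\alpha$ and
\[
\arg(i\omega_k-s_j)+\arg(i\omega_k-\bar s_j)=\int_{b-\omega_k}^{b+\omega_k}\frac{a\,dt}{a^2+t^2}\le2\arctan\frac{\omega_k}{\alpha}.
\]
The roots are symmetric under conjugation, so $2n\arctan(\omega_k/\alpha)\ge k\pi/2$. This is (i).

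To prove (ii), scale time so that $\Lambda=16$. For a symmetric matrix $B$ with $0<B<I$, consider the factorization
\begin{equation}\label{fact}
(sI+X_0^\top)\big(sB+(I-B)X_0\big)=s^2B+s\big[(I-B)X_0+X_0^\top B\big]+X_0^\top(I-B)X_0 .
\end{equation}
For every $B$, the coefficient of $s$ has symmetric part $S:=(X_0)_{sym}$. We first show that \eqref{fact} has rate $1$ for \emph{all} $B$ below a fixed matrix $B_0$. Then we choose $B$ to produce the given frequencies.

\emph{Step 1: a norm bound.} Let $R$ reverse the order of the coordinates. Call $y$ \emph{even} if $Ry=y$ and \emph{odd} if $Ry=-y$, and put $\Pi_\pm:=\frac12(I\pm R)$. Since $RX_0R=X_0^\top$, the matrix $RX_0$ is symmetric and $S$ commutes with $R$. The tridiagonal matrix $S$ has the eigenvalues $2\sin^2\frac{j\pi}{2n+2}\in(0,2)$, $j=1,\dots,n$. Its $j$th eigenvector $(\sin\frac{lj\pi}{n+1})_{l=1}^n$ is odd exactly when $j$ is even. Define
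\[
P_0:=\tfrac16(2\Pi_-+S\Pi_+),\qquad V:=X_0^{-1}.
\]
We claim that
\begin{equation}\label{third}
\big\|P_0^{1/2}VP_0^{1/2}\big\|\le\tfrac13 .
\end{equation}
It suffices to show that the four blocks of $6P_0^{1/2}VP_0^{1/2}$, in the splitting into odd and even vectors, have norm at most $1$.

The matrix $V$ is upper triangular and filled with ones. Thus $V^\top SV=V_{sym}=\frac12(I+\mathbf1\mathbf1^\top)$, where the all-ones vector $\mathbf1$ is even. Since $RVR=V^\top$, the diagonal blocks of $V$ are those of $V_{sym}$, and each off-diagonal block is minus the transpose of the other. The odd diagonal block of $6P_0^{1/2}VP_0^{1/2}$ is therefore $I$. The even one is a block of $S^{1/2}VS^{1/2}$. This is the inverse of the identity plus a skew-symmetric matrix, so its norm is at most $1$. Finally, $2\|S^{1/2}Vy\|^2=\norm{y}^2$ for odd $y$, which bounds the off-diagonal blocks. This proves \eqref{third}.

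\emph{Step 2: the roots.} We show that
\begin{equation}\label{robust}
0<P\le P_0,\quad X_0z=\lambda Pz,\quad z\ne0\qquad\Longrightarrow\qquad\re\lambda\ge1 .
\end{equation}
The matrix $P^{1/2}P_0^{-1/2}$ is a contraction, so \eqref{third} holds with $P$ in place of $P_0$. Hence $|\lambda|\ge3$. Write $z=u+v$ with $u$ odd and $v$ even. Then $\re\lambda>0$, and
\[
\re\lambda\,\norm{z}_P^2=z^*Sz\ge v^*Sv\ge6\norm{v}_P^2 .
\]
If $\norm{v}_P\ge0.7\norm{u}_P$, this gives $\re\lambda\ge6(7/17)^2>1$. Otherwise, we use that $z^*RX_0z=\lambda\zeta$ is real, where
\[
\zeta:=(v-u)^*P(v+u)=\norm{v}_P^2-\norm{u}_P^2+2i\im(v^*Pu).
\]
By the Cauchy--Schwarz inequality, $|\zeta|\le\norm{u}_P^2+\norm{v}_P^2$. Hence
\[
\frac{\re\lambda}{|\lambda|}=\frac{|\re\zeta|}{|\zeta|}\ge\frac{1-0.49}{1+0.49}>\frac13,
\]
and \eqref{robust} follows.

Put $B_0:=(I+P_0^{-1})^{-1}<I$. If $0<B\le B_0$, then $P:=(I-B)^{-1}B=(B^{-1}-I)^{-1}$ satisfies $0<P\le P_0$. By \eqref{robust}, every root of the determinant of \eqref{fact} then has real part at most $-1$.

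\emph{Step 3: the frequencies.} The matrices $S$ and $B_0$ commute. On odd vectors, $2SB_0^{-1}=8S$, with eigenvalues $16\sin^2\frac{k\pi}{n+1}$ for $1\le k\le n/2$. On even vectors, $2SB_0^{-1}=2S+12I\le16I$. On the other hand, $\Lambda=16$ gives $\omega_k\ge4\pi k/n$. So $\omega_k\ge4\sin\frac{k\pi}{n+1}$ for all $k$, and $\omega_k\ge4$ for $k>n/2$. After an orthogonal change of coordinates, we may thus assume that
\[
K\ge B_0^{-1/2}(2S)B_0^{-1/2}.
\]
For $0\le B\le B_0$, define
\[
Y:=B_0^{-1/2}X_0^\top(I-B)X_0B_0^{-1/2},\qquad
W:=K^{-1/2}\big(K^{1/2}YK^{1/2}\big)^{1/2}K^{-1/2}.
\]
Since $X_0^\top X_0\le2S$, we have $0<Y\le K$. The square root is operator monotone \cite{Bh}, so $0<W\le I$. Also, $WKW=Y$.

The continuous map $B\mapsto B_0^{1/2}W^2B_0^{1/2}$ therefore sends the compact convex set $\{0\le B\le B_0\}$ into itself. By Brouwer's theorem it has a fixed point $B$. At this point, the invertible matrix $Q:=WB_0^{1/2}$ satisfies
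\[
B=Q^\top Q>0,\qquad X_0^\top(I-B)X_0=Q^\top KQ .
\]
Thus \eqref{fact} equals $Q^\top(s^2I+sF+K)Q$ for a real matrix $F$ with $F_{sym}=Q^{-\top}SQ^{-1}>0$. By Step 2, the choice $D:=F_{sym}$, $J:=D-F$ has rate at least $1=\Lambda/16$.
\end{proof}

\begin{remark}\label{rem:DS}
Davies and Simon \cite[Theorem 6.3]{DS} proved that an invertible $n\times n$ matrix $X$ with $X+X^*\ge0$ has an eigenvalue of modulus at most $\cot(\frac{\pi}{4n})/\|X^{-1}\|$. This gives the term $k=1$ of (i) in the special case $L(s)=(sI+X^\top)(sI+X)$.
\end{remark}

An exponential estimate contains an overshoot constant as well as a rate. Theorem~\ref{th:main} also determines the trade-off between the two. For a solution of \eqref{lin}, put $E:=(\|\dot\xi\|^2+\norm{\xi}_K^2)^{1/2}$, which is nonincreasing.

\begin{corollary}\label{cor:over}
For $C\ge2$, let $a(C)$ be the supremum of the numbers $a$ such that, for some $F$ with $F_{sym}\ge0$, all solutions of \eqref{lin} satisfy $E(t)\le Ce^{-at}E(0)$. Then
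\[
2^{-11}\min\{\Lambda,\omega_1\log C\}\le a(C)\le4\min\{\Lambda,\omega_1\log C\}.
\]
\end{corollary}

\begin{proof}
Take $K$ diagonal. Theorem~\ref{th:main}(i) gives $a(C)\le\Lambda$. Start at rest in the first mode, with $\omega_1\xi_1(0)=E(0)=1$. Then $|\dot\xi_1|\le1$, so $E(t)\ge\omega_1\xi_1(t)\ge1-\omega_1t$. At $t=1/(2\omega_1)$, this gives $a(C)\le2\omega_1\log(2C)\le4\omega_1\log C$.

For the lower bound, put $\ell:=\min\{n,\lceil\log C\rceil\}\le2\log C$ and $r:=\lceil n/\ell\rceil$. Group the modes by their index modulo $r$. Each group has at most $\ell$ modes and at least $n/(2r)\ge\ell/4$ modes. Its first frequency is at least $\omega_1$. For $j\ge2$, its $j$th frequency is at least $\Lambda^\circ(j-1)r/n\ge\Lambda^\circ jr/(2n)$. So the value of $\Lambda$ for each group is at least
\[
\tfrac14\min\{\Lambda^\circ,\ell\omega_1\}\ge\tfrac18\min\{\Lambda,\omega_1\log C\}.
\]
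Theorem~\ref{th:main}(ii) gives each group a rate of at least $b:=2^{-7}\min\{\Lambda,\omega_1\log C\}$.

In the energy norm, the flow of a group over time $1/b$ is a contraction $T$ of size at most $2\ell$, with spectral radius at most $e^{-1}$. Write $T$ in upper triangular Schur form. Conjugation by $\diag(6^j)$ multiplies the entry $(j,l)$ by $6^{j-l}$. The result has norm at most $e^{-1}+\frac15<e^{-1/2}$. Hence $\|T^j\|\le6^{2\ell-1}e^{-j/2}$, and
\[
E(t)/E(0)\le36^{\ell}e^{-bt/2}\le C^8e^{-bt/2}.
\]
The left side is at most $1$, so it is bounded by its own eighth root, and thus by $Ce^{-bt/16}$.
\end{proof}

The gyroscopic term cannot be dropped from Theorem~\ref{th:main}(ii). Without it, a gap in the frequencies limits the rate, however many modes lie above the gap.

\begin{theorem}\label{th:gap}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $J(0,0)=0$. Then, for all $1\le k\le\ell\le n$,
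\[
\min\{\alpha,\omega_{\ell+1}\}\le32\,\frac{\ell}{k}\,\omega_k .
\]
\end{theorem}

\begin{proof}
Assume $\alpha>0$ and scale time so that the left side is $1$. The claim is clear if $\omega_k\ge3/8$, so let $\omega_k<3/8$. The number of frequencies below $1$ lies between $k$ and $\ell$, and it suffices to prove the claim with this number in place of $\ell$. Thus we may write $K=\diag(K_1,K_2)$, with $K_1<I$ of size $\ell$ and $K_2\ge I$. If $\ell=n$, the terms involving the second block are omitted below.

The matrix $L(s)$ is invertible for $|s|<1$. It is symmetric for real $s$, and $L(0)>0$. Hence $L(-1)\ge0$, that is, $0\le F\le I+K$. Write $\hat Z:=(I+K)^{-1/2}Z(I+K)^{-1/2}$. Then $\|\hat F-\frac12I\|\le\frac12$, so $\|\hat F_{12}\|\le\frac12$. For a unit vector $z$,
\[
z^*\hat L_{22}(s)z=(1-\theta)s^2+ds+\theta,\qquad\text{with }\tfrac12\le\theta<1,\quad0\le d\le1 .
\]
Both roots of this polynomial have modulus at least $1$. Indeed, their product is at least $1$. If they are real, they are negative, and $-1$ is not strictly between them because the value there is $1-d\ge0$. So the polynomial has modulus at least $\theta(1-|s|)^2\ge1/32$ for $|s|\le3/4$, and $\|\hat L_{22}^{-1}(s)\|\le32$ on this disc.

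Consequently, $\Sigma:=L_{11}-L_{12}L_{22}^{-1}L_{21}$ is analytic and invertible on the disc, and
\[
\norm{\Sigma(s)}\le(1+|s|)^2+2|s|^2\cdot\tfrac14\cdot32<13 .
\]
Thus $g:=\ell\log13-\log|\det\Sigma|$ is positive and harmonic there. For $0\le r<3/4$, Harnack's inequality gives
\begin{equation}\label{harn}
g(r)\ge\frac{3-4r}{3+4r}\,g(0).
\end{equation}
Moreover, $F\ge0$ gives $L(r)\ge r^2I+K$. Hence $\Sigma(r)\ge r^2I+K_1$, with equality at $r=0$.

First take $r=1/12$ in \eqref{harn}. This yields $g(0)\le\frac54\ell\log(13\cdot144)<9.5\,\ell$. Then take $r=2\omega_k$, to obtain
\[
k\log5\le\sum_{j\le\ell}\log\Big(1+\frac{r^2}{\omega_j^2}\Big)\le g(0)-g(r)\le\frac{8r}{3}\,g(0)\le51\,\ell\,\omega_k .
\]
Since $51<32\log5$, the claim follows.
\end{proof}

\section{The optimal rate of PID-PBC}
Consider now a plant with inertia matrix $M(q)>0$ and natural damping $\mathbb D(q,p)\ge0$,
\begin{equation}\label{plant}
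\dot q=\nabla_p\mathbb H,\qquad \dot p=-\nabla_q\mathbb H-\mathbb D\nabla_p\mathbb H+Gu,\qquad
\mathbb H=\tfrac12p^\top M^{-1}(q)p+\mathbb U(q).
\end{equation}
Here $G=[0\ \ I_m]^\top$, and the passive output is $y=G^\top\dot q$. Let $q_\star$ be a configuration with $\nabla\mathbb U(q_\star)$ in the range of $G$. The PID-PBC of \cite{CBMS} is
\begin{equation}\label{pid}
u=G^\top\nabla\mathbb U(q_\star)-K_Py-K_IG^\top(q-q_\star)-K_D\dot y,
\end{equation}
with symmetric gains $K_P,K_D\ge0$ and $K_I>0$ such that $K_c:=\nabla^2\mathbb U(q_\star)+GK_IG^\top>0$. Writing $M_\star:=M(q_\star)$, the linearized closed loop is
\begin{equation}\label{pidlin}
(M_\star+GK_DG^\top)\ddot\xi+\big(\mathbb D(q_\star,0)+GK_PG^\top\big)\dot\xi+K_c\xi=0 .
\end{equation}
A congruence brings it to the form \eqref{lin} with $F$ symmetric. Thus PID-PBC supplies no gyroscopic force at the equilibrium. We show that the inertia added by $K_D$ can take its place.

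Suppose that $m=n$ and $\mathbb D(q_\star,0)=0$. We fix $K_I$, since otherwise the rate is unbounded. In this section, $\omega_k$ are the frequencies of $(M_\star,K_c)$, and $\Lambda$ is computed from them. For $\rho\ge1$, let $\alpha_\rho$ be the supremum of the rate over
\[
K_P\ge0,\qquad 0\le K_D\le(\rho^2-1)M_\star .
\]
Let $\alpha_\infty$ be the supremum with no upper bound on $K_D$. Define
\[
\Lambda_\rho:=\min\Big\{\frac{\ell}{k}\,\omega_k:\ 1\le k\le\ell\le n,\ \ \frac{\omega_{\ell+1}}{\ell+1}>\rho\,\frac{\omega_k}{k}\Big\},
\qquad c_n:=\Big(\prod_{k=1}^n\tan\frac{k\pi}{4n}\Big)^{1/n}.
\]
Pairs with $\ell=n$ always qualify, so $\Lambda_\rho\le\Lambda^\circ$. Comparison of a Riemann sum with its integral gives
\[
c_n>\exp\Big(\frac4\pi\int_0^{\pi/4}\log\tan t\,dt\Big)=0.3115\ldots
\]

\begin{theorem}\label{th:pid}
Consider \eqref{plant}--\eqref{pid} with $m=n$, $\mathbb D(q_\star,0)=0$, and $K_I$ fixed.
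\begin{itemize}
\item[(i)] $c_n\Lambda\le\alpha_\infty\le\Lambda$. For every $n$, each of these bounds is attained for some frequencies.
\item[(ii)] $e^{-1}\Lambda_\rho\le\alpha_\rho\le32\Lambda_{32\rho}$ for every $\rho\ge1$.
\end{itemize}
\end{theorem}

Part (ii) determines the optimal rate up to an absolute factor in the rate and another in $\rho$. For one fixed $\rho$, its two bounds can be far apart.

\subsection{Proving the bounds for the closed-loop system}
The lower bounds rest on the following construction.

\begin{proposition}\label{pr:comb}
Let $w_1,\dots,w_n>0$ satisfy $1\le w_{k+1}/w_k\le\tau_{k+1}/\tau_k$ for all $k<n$. Then there is a real $n\times n$ matrix $X$ with $X_{sym}\ge0$ whose singular values are the $w_k$ and whose only eigenvalue is $\bar w:=(w_1\cdots w_n)^{1/n}$. Hence
\[
(sI+X^\top)(sI+X)=s^2I+s(X+X^\top)+X^\top X
\]
has frequencies $w_k$, positive semi-definite damping, and rate $\bar w$.
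\end{proposition}

\begin{proof}
Let $n\ge2$ and $\bar w=1$. By compactness, we may assume that all inequalities in the hypothesis are strict.

We use the following classical fact \cite[Section 1 and Theorem 1]{EY}. For every $h\in[0,\infty)^{n-1}$, there is a real polynomial $\Xi$ of degree $n$, with real zeros $z_1<\dots<z_n$, whose successive critical values are $(-1)^{n-j}\cosh h_j$. It is unique up to an increasing affine change of variable. The set $\Xi^{-1}([-1,1])$ is a union of \emph{bands} $[a_j,b_j]$ with $a_j<z_j<b_j\le a_{j+1}$, and $b_j=a_{j+1}$ exactly when $h_j=0$. Moreover, $\Xi=(-1)^n\cos n\theta$, where $\theta$ maps the upper half-plane conformally onto the half-strip $\{0<\re\theta<\pi,\ \im\theta>0\}$ with vertical slits. The map $\theta$ sends the $j$th band increasingly onto $[(j-1)\pi/n,\,j\pi/n]$.

Normalize $a_1=-1$ and $b_n=1$. Then $\Xi$ depends continuously on $h$. Indeed, along a convergent sequence of parameters, the polynomials are uniformly bounded on $[-1,1]$. Every limit point has the limiting endpoint values and critical values, so it is determined by uniqueness.

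Let $c>0$ be the leading coefficient of $\Xi$, and put
\[
P_a:=c\prod_j(z-a_j),\qquad P_b:=c\prod_j(z-b_j),\qquad \sigma_k(h):=\frac1{|P_b(z_k)|}.
\]
Then $\Xi^2-1=P_aP_b$, and the $\sigma_k$ are continuous in $h$.

\emph{Step 1: a matrix with singular values $\sigma_k$.} On the real polynomials of degree less than $n$, define
\[
\langle f,g\rangle:=\sum_j\frac{f(b_j)g(b_j)}{\Xi(b_j)P_b'(b_j)}=-\sum_k\frac{f(z_k)g(z_k)}{\Xi'(z_k)P_b(z_k)} .
\]
The two expressions agree because the residues of $fg/(\Xi P_b)$ sum to zero. Both have positive weights, since $z_1<b_1<\dots<z_n<b_n$. So this is an inner product. Define $Xf$ by division with remainder,
\[
\Xi f=P_b\cdot Xf+r,\qquad\deg r<n .
\]
The polynomial $Xf-f$ has lower degree than $f$, so $1$ is the only eigenvalue of $X$. Since $\Xi(b_j)=\pm1$, we have $r(b_j)=\pm f(b_j)$, and $f\mapsto r$ is an isometry. Since $(Xf)(z_k)=-r(z_k)/P_b(z_k)$, the singular values of $X$ are the $\sigma_k$. In particular, $\prod_k\sigma_k=1$. Next,
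\[
\frac{r^2-f^2}{P_b^2}=\frac{P_af^2-2\,\Xi f\cdot Xf}{P_b}+(Xf)^2 .
\]
The left side is $O(z^{-2})$ at infinity, so the residues sum to zero. Using $\Xi(b_j)=1/\Xi(b_j)$, we obtain
\[
2\langle Xf,f\rangle=\sum_jf(b_j)^2\,(b_j-a_j)\prod_{l\ne j}\frac{b_j-a_l}{b_j-b_l}\ge0 .
\]
Thus $X_{sym}\ge0$ in an orthonormal basis. It remains to find $h$ with $\sigma(h)=w$.

\emph{Step 2: if $h_j=0$, then $\sigma_{j+1}/\sigma_j\ge\tau_{j+1}/\tau_j$.} Put $f_1:=-P_a/P_b$ and $f_2:=\tan^2(\theta/2)$, so that $f_1(z_k)=\sigma_k^2$ and $f_2(z_k)=\tau_k^2$. In the upper half-plane, $\arg f_1$ equals $\pi$ minus the total angle subtended by the bands. Its boundary values are $0$ inside the bands and $\pi$ outside them. The function $\arg f_2$ takes values in $(0,\pi)$ and also has boundary value $0$ inside the bands.

The maximum principle for bounded harmonic functions now gives $\im\log(f_1/f_2)\ge0$, with equality inside the bands. By the Cauchy--Riemann equations, $f_1/f_2$ is nondecreasing on each band. If $h_j=0$, then $f_1$ and $f_2$ are continuous and positive at $b_j=a_{j+1}$. So $f_1/f_2$ is nondecreasing on $[z_j,z_{j+1}]$, which is the claim.

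\emph{Step 3: $\sigma_1\cdots\sigma_j\to1$ as $h_j\to\infty$, uniformly in the other parameters.} We have
\[
\prod_{k\le j}\sigma_k=\prod_{k\le j}\frac{|\Xi(b_k)|}{|P_b(z_k)|}=\prod_{k\le j<l}\frac{z_l-b_k}{b_l-z_k}.
\]
Fix $\eta>0$ and $k\le j<l$, and put $\delta:=z_l-b_k$. The $j$th critical point lies in $[b_k,z_l]$, while $|\Xi|\le1$ on $[z_k,b_k]$ and on $[z_l,b_l]$. Suppose that one of these last two intervals has length at least $\eta\delta$. Then Chebyshev's growth inequality gives $\cosh h_j\le T_n(1+2/\eta)$, where $T_n$ is the Chebyshev polynomial. For larger $h_j$, every factor above therefore lies between $(1+2\eta)^{-1}$ and $1$.

\emph{Step 4: the choice of $h$.} Put $d_j(h):=\log(\sigma_{j+1}/\sigma_j)-\log(w_{j+1}/w_j)$. Map $h$ to the nearest point to $h+d(h)$ in the cube $[0,\bar h]^{n-1}$. By Brouwer's theorem, this map has a fixed point $h$ in the cube. Step 2 gives $d_j>0$ whenever $h_j=0$, so no coordinate of the fixed point vanishes. Hence $d_j\ge0$ for all $j$, with equality if $h_j<\bar h$.

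The sequence $\sigma_k/w_k$ is therefore nondecreasing, and its product is $1$. Thus $\sigma_1\cdots\sigma_j\le w_1\cdots w_j<1$ for every $j<n$. If $\bar h$ is large enough, Step 3 then excludes $h_j=\bar h$. So all $d_j$ vanish, and $\sigma=w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pid}]
By the min-max principle, the frequencies $w_k$ of $(M_\star+K_D,K_c)$ satisfy $w_k\le\omega_k$. They also satisfy $w_k\ge\omega_k/\rho$ if $K_D\le(\rho^2-1)M_\star$. Conversely, all such values are obtained with a $K_D$ that is diagonal in the modal coordinates of $(M_\star,K_c)$. Every positive semi-definite damping matrix is obtained through $K_P$.

Put $\varepsilon:=\pi/(4n)$ and $t_k:=\tan k\varepsilon$. The function $2/\sin2t$ is convex on $(0,\pi/2)$ and decreasing on $(0,\pi/4]$. So, for $k<n$,
\[
\int_{k\varepsilon}^{(k+1)\varepsilon}\frac{2\,dt}{\sin2t}\le\frac{2\varepsilon}{\sin2k\varepsilon}\le\frac{4\varepsilon}{\sin4k\varepsilon}\le\int_{(2k-1)\varepsilon}^{(2k+1)\varepsilon}\frac{2\,dt}{\sin2t}.
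\]
The integrand is the derivative of $\log\tan t$. Since $\tan t/t$ increases, we obtain, in every dimension,
\begin{equation}\label{ratios}
\frac{k+1}{k}\le\frac{t_{k+1}}{t_k}\le\frac{\tau_{k+1}}{\tau_k}.
\end{equation}

To prove (i), note that Theorem~\ref{th:main}(i) and $w_k\le\omega_k$ give $\alpha_\infty\le\Lambda$. Choose $w_k:=\Lambda t_k\le\omega_k$. By \eqref{ratios} and Proposition~\ref{pr:comb}, the rate $c_n\Lambda$ is attained. If $\omega_k=t_k$, then $\Lambda=1$, and $\alpha_\infty=c_n$ by \eqref{gm}. If $\omega_k=\tau_k$, then $\Lambda=1$ and $\prod_k\tau_k=1$, so Proposition~\ref{pr:comb} gives $\alpha_\infty=\Lambda$.

To prove (ii), let $(k,\ell)$ attain the minimum that defines $\Lambda_{32\rho}$. Every admissible tuning satisfies $w_{\ell+1}\ge\omega_{\ell+1}/\rho>32\ell w_k/k$. By Theorem~\ref{th:gap}, its rate is at most $32\ell w_k/k\le32\Lambda_{32\rho}$.

For the lower bound, put $\gamma_j:=\min_{k\le j}\omega_k/k$. Let $\ell$ be the first index with $\omega_{\ell+1}/(\ell+1)>\rho\gamma_\ell$. Then $\ell\gamma_\ell\ge\Lambda_\rho$, and $\omega_j/j\le\rho\gamma_j$ for all $j\le\ell$. For these $j$, choose $w_j:=j\gamma_j\in[\omega_j/\rho,\omega_j]$. For $j<\ell$,
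\[
w_{j+1}=\min\Big\{\frac{j+1}{j}w_j,\ \omega_{j+1}\Big\}\in\Big[w_j,\ \frac{j+1}{j}w_j\Big].
\]
By \eqref{ratios}, Proposition~\ref{pr:comb} applies in dimension $\ell$. It gives the first $\ell$ modes a rate of at least $(\ell!)^{1/\ell}\gamma_\ell\ge\ell\gamma_\ell/e$. Add no inertia to the remaining modes and damp each of them critically. Their rates are at least $\omega_{\ell+1}>\ell\gamma_\ell$.
\end{proof}

\subsection{Discussion}
The scope of these bounds depends on the actuation.

(i) \textbf{Fully actuated systems.} The upper bounds in Theorem~\ref{th:pid} hold for any natural damping. The lower bounds remain true if $K_P$ may cancel it, that is, if only $\mathbb D(q_\star,0)+K_P\ge0$ is required. In the setting of Theorem~\ref{th:pid}(i), Corollary~\ref{cor:over} holds for the energy of \eqref{pidlin} with the same proof.

(ii) \textbf{Underactuated systems.} Let $m<n$. Let $\nu_1\le\dots\le\nu_{n-m}$ be the frequencies of the plant with its actuated coordinates locked, that is, of the leading $(n-m)\times(n-m)$ blocks of $M_\star$ and $\nabla^2\mathbb U(q_\star)$. No gain changes these blocks, so no restriction on $K_I$ is needed.

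\begin{proposition}\label{pr:under}
Let $m<n$. For every natural damping and all gains in \eqref{pid}, the rate satisfies, for $1\le k\le\ell\le n-m$,
\[
\alpha\le\nu_k\cot\frac{k\pi}{4n},\qquad\min\{\alpha,\nu_{\ell+1}\}\le32\,\frac{\ell+m}{k}\,\nu_k .
\]
\end{proposition}
\begin{proof}
By Cauchy's interlacing theorem, the frequencies $w_k$ of \eqref{pidlin} satisfy $w_k\le\nu_k\le w_{k+m}$. Apply Theorem~\ref{th:main}(i), and apply Theorem~\ref{th:gap} with $\ell+m$ in place of $\ell$.
\end{proof}

For instance, suppose that $\nu_k\ge ck^2\nu_1$ with $0<c\le1$, as in modal truncations of a flexible beam. Take $k=1$ and $\ell=\min\{n-m,\lceil64m/c\rceil\}$. Then $\alpha\le C_c\,m\,\nu_1$, where $C_c$ depends only on $c$ and not on the number of modes.

\section{A tuning guideline}
The proof of Proposition~\ref{pr:comb} uses a fixed point. For a slightly smaller constant, the gains can be written down directly. The singular values of $X_0$ are $\mu_k:=2\sin\frac{(2k-1)\pi}{4n+2}$, see \cite[Theorem 4.3]{DS}. In the setting of Theorem~\ref{th:pid}, proceed as follows.
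\begin{itemize}
\item Compute $\Phi$ with $\Phi^\top K_c\Phi=I$ and $\Phi^\top M_\star\Phi=\diag(\omega_k^{-2})$.
\item Set $a:=\min_k\omega_k/\mu_k$ and $\Omega:=\diag(a\mu_k)$.
\item Choose an orthogonal $O$ with $O^\top X_0^\top X_0O=\diag(\mu_k^2)$, and put $X:=aO^\top X_0O$.
\item Select
\[
K_D=\Phi^{-\top}\Omega^{-2}\Phi^{-1}-M_\star\ge0,\qquad
K_P=\Phi^{-\top}\Omega^{-1}(X+X^\top)\Omega^{-1}\Phi^{-1}>0 .
\]
\end{itemize}
The pencil of \eqref{pidlin} is then congruent to $(sI+X^\top)(sI+X)$, so all its poles equal $-a$. Since $\mu_k\le k\pi/n\le4\tan\frac{k\pi}{4n}$, we have $a\ge\Lambda/4$. Hence no tuning with the same $K_I$ is more than four times faster, even if gyroscopic forces are added.

The roles of the three gains can now be compared with the guideline of \cite{CBMS}, which ties the rate to the largest eigenvalue of $K_I$.
\begin{itemize}
\item $K_I$ sets the attainable rate through $\min_k\omega_k/k$. Stiffening modes that do not attain this minimum changes $\alpha_\infty$ by a bounded factor only.
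\item $K_D$ should be added to the fast modes. Slowing them down closes the gaps that Theorem~\ref{th:gap} penalizes.
\item $K_P$ must couple the modes if the rate is to exceed $\omega_1$. By Corollary~\ref{cor:over}, the overshoot then grows at least exponentially in the ratio of the rate to $\omega_1$. Applying the procedure to smaller groups of modes, as in the proof of that corollary, trades rate for overshoot.
\end{itemize}

\section{Examples}
All examples are in the setting of Theorem~\ref{th:pid}.

\emph{Three degrees of freedom.} Let $\omega=(1,4,16)$. Critical damping gives the rate $1$, while $\Lambda=2+\sqrt3$. The matrix
\[
X=(2+\sqrt3)\begin{bmatrix}1&2&2\\0&1&2\\0&0&1\end{bmatrix}
\]
has $X_{sym}\ge0$ and singular values $1$, $2+\sqrt3$ and $7+4\sqrt3$. These do not exceed the $\omega_k$. Hence $\alpha_\infty=2+\sqrt3$ exactly.

\emph{One soft mode.} Let $\omega=(1,b,\dots,b)$ with $b>\max\{32,n\}$. By Theorem~\ref{th:gap} with $k=\ell=1$, damping alone cannot give a rate above $32$. However, $\Lambda\ge n$. So gyroscopic forces give at least $n/16$ with the same energy, and derivative action gives at least $0.31n$.

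\emph{Power laws.} Let $\omega_k=k^\beta$ with $\beta>0$. Then $\Lambda^\circ=n^{\min\{\beta,1\}}$, which is the order of $\alpha_\infty$. For $\beta\le1$, Proposition~\ref{pr:comb} and \eqref{gm} show that $\alpha_\rho=(n!)^{\beta/n}$ for every $\rho$, so derivative action brings nothing. For $\beta>1$,
\[
\Lambda_\rho=\min\{n,\lfloor\rho^{1/(\beta-1)}\rfloor\},
\]
and $\alpha_\rho$ has this order, with constants depending only on $\beta$. In particular, for the beam-like case $\beta=2$, allowing $\rho^2$ times the inertia gives a rate of order $\min\{n,\rho\}$. With $K_D=0$, raising the stiffness from $\omega_k=k$ to $\omega_k=k^2$ lowers the optimal rate from order $n$ to order $1$.

\section{Concluding Remarks}
Up to absolute constants, the best local exponential rate of \eqref{ph} for a given energy is $n\min_k\omega_k/k$. It is reached with gyroscopic forces and damping. For fully actuated plants without natural damping, it is also reached with the derivative and proportional terms of PID-PBC. Damping alone can fall short by a factor of order $n$.

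We have not determined the exact optimum for general frequencies. The designs use full gain matrices and exact knowledge of the linearization, and for underactuated plants we have proved only upper bounds.

\begin{thebibliography}{99}
\bibitem{vdS} A. van der Schaft and D. Jeltsema, ``Port-Hamiltonian systems theory: An introductory overview,'' \emph{Found. Trends Syst. Control}, vol. 1, 2014.
\bibitem{ORBD} R. Ortega, J. G. Romero, P. Borja, and A. Donaire, \emph{PID Passivity-Based Control of Nonlinear Systems with Applications}. Wiley, 2021.
\bibitem{CBMS} C. Chan-Zheng, P. Borja, N. Monshizadeh, and J. M. A. Scherpen, ``Exponential stability and tuning for a class of mechanical systems,'' arXiv:2011.14543, 2020.
\bibitem{CBS1} C. Chan-Zheng, P. Borja, and J. M. A. Scherpen, ``Tuning rules for a class of passivity-based controllers for mechanical systems,'' arXiv:2009.03055, 2020.
\bibitem{CBS2} C. Chan-Zheng, P. Borja, and J. M. A. Scherpen, ``Tuning of passivity-based controllers for mechanical systems,'' arXiv:2202.10161, 2022.
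\bibitem{Ves} K. Veseli\'c, ``Energy decay of damped systems,'' arXiv:math/0312376, 2003.
\bibitem{JTTV} B. Jacob, C. Tretter, C. Trunk, and H. Vogt, ``Numerical range and quadratic numerical range for damped systems,'' arXiv:1703.07447, 2017.
\bibitem{CNRV} S. J. Cox, I. Naki\'c, A. Rittmann, and K. Veseli\'c, ``Lyapunov optimization of a damped system,'' \emph{Systems Control Lett.}, vol. 53, 2004.
\bibitem{Cox} S. J. Cox, ``Designing for optimal energy absorption, I: Lumped parameter systems,'' \emph{J. Vib. Acoust.}, vol. 120, 1998.
\bibitem{FL} P. Freitas and P. Lancaster, ``On the optimal value of the spectral abscissa for a system of linear oscillators,'' \emph{SIAM J. Matrix Anal. Appl.}, vol. 21, 1999.
\bibitem{AGZ} M. D. Arnold, O. V. Gendelman, and V. Zharnitsky, ``Critical damping in linear system with two degrees of freedom: surprises and pitfalls,'' arXiv:2608.08656, 2026.
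\bibitem{CC} C. Castro and S. J. Cox, ``Achieving arbitrarily large decay in the damped wave equation,'' \emph{SIAM J. Control Optim.}, vol. 39, 2001.
\bibitem{GK} I. C. Gohberg and M. G. Krein, \emph{Theory and Applications of Volterra Operators in Hilbert Space}. Amer. Math. Soc., 1970.
\bibitem{KL} M. G. Krein and H. Langer, ``On some mathematical principles in the linear theory of damped oscillations of continua, I and II,'' \emph{Integral Equations Operator Theory}, vol. 1, 1978.
\bibitem{DS} E. B. Davies and B. Simon, ``Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle,'' arXiv:math/0603098, 2006.
\bibitem{EY} A. Eremenko and P. Yuditskii, ``Comb functions,'' arXiv:1109.1464, 2011.
\bibitem{Kh} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{Bh} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
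\end{thebibliography}
\end{document}
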